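# Universally Compensable Actuator Dynamics in Stabilization of Abstract Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which actuator dynamics can be compensated for every stabilizable linear plant. The actuator is an exponentially stable well-posed linear system, the plant has an admissible control operator, and both may be infinite-dimensional. Stabilizability means the finite cost condition, which yields an exponentially stabilizing state feedback. Let $\omega_*$ be the supremum of the widths of the strips $0\le \operatorname{Re}s\le b$ on which the actuator transfer function is uniformly onto. We prove that every stabilizable plant with growth bound less than $\omega_*$ remains stabilizable through the actuator. If $\omega_*$ is finite, some vibrating string with growth bound $\omega_*$ does not. An actuator with the same finite number of inputs and outputs can be compensated for all plants if and only if a stable precompensator turns it into a pure delay. If only smooth plant states are to be stabilized, with the actuator initially at rest, the sole additional freedom is a lag of finite order. The delay characterization fails in general with more inputs than outputs, and with infinitely many channels. The results are applied to wave, transport and heat actuators.

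## 1 Introduction

The compensation of actuator dynamics began with input delays [2]. PDE backstepping extended it to ordinary differential equations (ODEs) driven through transport, heat and wave equations [11, 12, 13]. Feng, Wu and Guo [6] unified these designs by a Sylvester equation, assuming that the plant or the actuator has a bounded generator. Natarajan [16] proved that an ODE plant can be stabilized through a stable regular actuator exactly when no unstable mode is cancelled by the actuator transfer function. Thus, for ODE plants, all actuators without unstable zeros are equally good.

For infinite-dimensional plants they are not. Feng [5] compensated a pure delay for abstract regular plants. On the other hand, low-pass elements are a known obstruction for plants with infinitely many unstable modes [8, 18]. Davron, Lissy and Marx [3] solved the Sylvester equation for skew-adjoint plants, and observed that a string driven through a heat equation is not open-loop stabilizable. Other particular PDE–PDE cascades can be stabilized exponentially [15]. To our knowledge, it has not been asked whether the delay is exceptional in working for all plants.

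In this paper we fix the actuator and let the plant vary. We consider

$$
\begin{cases}\dot x_1(t)=A_1x_1(t)+B_1v(t),\\ \dot x_2(t)=A_2x_2(t)+B_2u(t),\qquad v(t)=C_2x_2(t),\end{cases}\tag{1.1}
$$

where $(A_1,B_1)$ is the plant and the $x_2$-subsystem is an exponentially stable well-posed actuator with transfer function $G$. All the operators may be unbounded, and feedthrough is allowed. We call the actuator *universal* if (1.1) is stabilizable whenever $(A_1,B_1)$ is.

We first determine the exact rate of instability that an actuator can always handle (Theorem 5.1). This is a number $\omega_*$ read off from $G$, and the actuator is universal if and only if $\omega_*=\infty$. No restriction is placed on the dimensions of the state or input spaces. We then show that, for $m\times m$ transfer matrices, universality is equivalent to

$$
G(s)R(s)=e^{-\tau s}I\quad\text{for some }\tau\ge0\text{ and }R\in H^\infty\tag{1.2}
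$$

(Theorem 6.1). Hence, if each plant can be compensated by some design of its own, then one fixed precompensator reduces all these problems to the classical delay problem. Restricting to smooth plant states only adds a factor $(1+s)^{-k}$ to the right side of (1.2) (Theorem 6.2).

The positive result rests on stable inversion with preview, an idea from output tracking [4, 26]. We show that the preview error decays faster than the plant grows, and remove it by a Neumann series. The negative results apply a Hautus-type estimate, in the spirit of [25], to the anti-damped strings of [21] and vary their length. Inverses with delay as in (1.2) go back to Sain and Massey [19].

Section 2 explains the mechanism for ODEs, and Section 3 collects preliminaries. Section 4 inverts the actuator. Section 5 proves the threshold theorem, and Section 6 classifies the universal actuators. Applications are given in Section 7 and conclusions in Section 8. Two auxiliary lemmas are placed in the Appendix.

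All Hilbert spaces are complex and separable. The growth bound of $e^{At}$ is $\omega(A)$, and $D(A^\infty)=\bigcap_kD(A^k)$. A hat denotes the Laplace transform, and $H^2$, $H^\infty$ are the Hardy spaces of the right half-plane. For a bounded operator $Q$ we put
$$\nu(Q)=\inf_{\|y\|=1}\|Q^*y\|,$$
which is positive exactly when $Q$ is onto.

## 2 Finite-dimensional dynamics

Take the scalar plant $\dot x_1=\lambda x_1+v$ with $\operatorname{Re}\lambda\ge0$, and a stable finite-dimensional actuator. The Sylvester equation $A_1S-SA_2=B_1C_2$ of [6] has the solution $S=C_2(\lambda-A_2)^{-1}$. The variable $z=x_1+Sx_2$ satisfies
$$\dot z=\lambda z+G(\lambda)u.$$
So a mode at $\lambda$ is driven with gain $G(\lambda)$. A string has infinitely many modes on a vertical line, and it needs these gains to be bounded below.

To see why a lower bound on a strip should suffice, let $G(s)=(\beta-s)/(\beta+s)$ with $\beta>0$. A desired output $f$ supported in $[T,\infty)$ is produced on the whole time axis by
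$$u(t)=-f(t)+2\beta\int_t^\infty e^{-\beta(r-t)}f(r)\,dr.$$
The part of $u$ before time zero cannot be applied, but its norm is at most $e^{-\beta T}\|f\|$. Now leave a plant with growth rate $a<\beta$ alone until time $T$, and let $f$ stabilize it afterwards. Then $\|f\|=O(e^{aT})$, so the missing input is $O(e^{(a-\beta)T})$. It amounts to a small error in the initial state of the actuator. This argument does not use the spectrum of the plant, and it extends to infinite dimensions.

## 3 Preliminaries on abstract systems

A *plant* is a pair $(A_1,B_1)$, where $A_1$ generates a $C_0$-semigroup on $X_1$ and $B_1\in\mathcal L(U_1,[D(A_1^*)]')$ is admissible. Its solutions are $x_1(t)=e^{A_1t}x_1^0+\Phi_tv$. For every $a>\max\{\omega(A_1),0\}$,

$$\|e^{A_1t}\|+\|\Phi_t\|\le Ce^{at},\qquad t\ge0.\tag{3.1}$$

**Assumption 3.1.** The actuator is an exponentially stable well-posed linear system with input space $U_2$, state space $X_2$ and output space $U_1\ne\{0\}$.

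This assumption is in force throughout. It has the following standard consequences [22].

* The output is $v=\Psi x_2^0+\mathbb Fu$, where $\Psi\in\mathcal L(X_2,L^2(\mathbb R_+;U_1))$. If $u\in L^2$, then $x_2\in L^2$.
* For some $\gamma>0$, the function $G$ is bounded and analytic on $\operatorname{Re}s>-\gamma$. In particular, it is Lipschitz on $\operatorname{Re}s\ge0$, with a constant that we denote by $\Lambda$.
* The map $\mathbb F$ extends to a bounded, causal, shift-invariant operator from $L^2(\mathbb R;U_2)$ to $L^2(\mathbb R;U_1)$. For $\sigma>-\gamma$, the operator $e^{-\sigma t}\mathbb Fe^{\sigma t}$ is the Fourier multiplier with symbol $G(\sigma+i\xi)$.
* A bounded operator $\mathcal Q:L^2(\mathbb R_-;U_2)\to X_2$ maps a past input to the state at time zero. If $u_\pm$ are the restrictions of $u\in L^2(\mathbb R;U_2)$ to $\mathbb R_\pm$, then

$$(\mathbb Fu)|_{\mathbb R_+}=\Psi\mathcal Qu_-+\mathbb Fu_+.\tag{3.2}$$

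The cascade (1.1) is again a semigroup system with an admissible control operator [3, Theorem 2.4]. We denote its generator on $X_1\times X_2$ by $\mathcal A$.

**Definition 1.** An initial state of a control system is *stabilizable* if some input in $L^2(\mathbb R_+)$ produces a state trajectory in $L^2(\mathbb R_+)$. The system is *stabilizable* if all its states are. A plant is *stabilizable through the actuator* if (1.1) is stabilizable. The actuator is *universal* if every stabilizable plant with input space $U_1$ is stabilizable through it.

This notion is called optimizability in [25]. It is equivalent to exponential stabilization by state feedback in the following sense.

**Lemma 3.1** ([25, Section 3]). *Let $(A,B)$ be stabilizable, with $B$ admissible. For each initial state $x^0$, the cost $\|u\|_{L^2}^2+\|x\|_{L^2}^2$ has a unique minimizer, which depends linearly and boundedly on $x^0$. The optimal states form an exponentially stable semigroup $e^{A_Kt}$. The optimal input is $Ke^{A_Kt}x^0$, where $K\in\mathcal L(D(A_K),U)$ is admissible for this semigroup and $A_K=A+BK$ on $D(A_K)$.*

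Our positive results on stabilizability of (1.1) therefore give a static feedback of this kind. We do not claim that it is regular. Our negative results exclude every controller, linear or not, that produces square integrable inputs and states.

## 4 Inversion of the actuator

Define

$$\mu(a)=\inf_{\xi\in\mathbb R}\nu\big(G(a+i\xi)\big),\qquad \omega_*=\inf\{a\ge0:\ \mu(a)=0\},\tag{4.1}$$

with $\inf\emptyset=\infty$. The function $\mu$ is Lipschitz. Hence $\mu(\omega_*)=0$ if $\omega_*<\infty$, and $\min_{[0,b]}\mu>0$ if $0\le b<\omega_*$.

The next lemma is a one-sided inversion result of Wiener type, related to Allan's theorem on holomorphic right inverses [1]. We prove it directly by the familiar device of a slowly varying exponential weight.

**Lemma 4.1.** *Let $0<b<\omega_*$. There are a bounded linear operator $\mathcal R:L^2(\mathbb R_+;U_1)\to L^2(\mathbb R;U_2)$ and a constant $C$ such that, with $f$ extended by zero,*

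$$\mathbb F\mathcal Rf=f,\qquad \|\mathcal Rf\|_{L^2(-\infty,-T)}\le Ce^{-bT}\|f\|,\quad T\ge0.\tag{4.2}$$

*Proof.* Cut $\mathbb R$ into unit intervals, and identify $L^2(\mathbb R;U)$ with $\ell^2(\mathbb Z;L^2(0,1;U))$. Then
$$(\mathbb Fu)_j=\sum_{n\ge0}F_nu_{j-n}.$$
Since $e^{\gamma t/2}\mathbb Fe^{-\gamma t/2}$ is bounded, $\|F_n\|\le Ce^{-\gamma n/2}$. Put $F_n=0$ for $n<0$.

For $0\le\sigma\le b$, let $\Gamma_\sigma$ be the operator with entries $e^{-\sigma(j-k)}F_{j-k}$. It is conjugate to $e^{-\sigma t}\mathbb Fe^{\sigma t}$ through multiplication by $e^{\sigma(t-\lfloor t\rfloor)}$. By Plancherel's theorem,

$$\|\Gamma_\sigma^*y\|\ge\mu_0\|y\|,\qquad \mu_0=e^{-b}\min_{[0,b]}\mu>0.\tag{4.3}$$

For $\eta>0$, to be chosen later, define
$$\sigma_j=\min\{b,\max\{0,-\eta j\}\},\qquad \varphi_0=0,\qquad \varphi_{j+1}-\varphi_j=\sigma_j.$$
Then $|\sigma_i-\sigma_j|\le\eta|i-j|$. The sequence $\varphi$ is nondecreasing, vanishes for $j\ge0$, and satisfies $\varphi_j\le bj+C_\eta$ for $j\le0$. The operator $\Gamma$ with entries $e^{-(\varphi_j-\varphi_k)}F_{j-k}$ is bounded, because $\sum\|F_n\|<\infty$. We show that it is onto when $\eta$ is small.

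Fix an integer $N\ge1$, and let $\chi_p=N^{-1/2}\mathbf 1_{\{p,\dots,p+N-1\}}$ for $p\in\mathbb Z$. Then $\sum_p\chi_p(k)^2=1$, and
$$\big(\Gamma_{\sigma_p}^*\chi_py-\chi_p\Gamma^*y\big)_k=\sum_{n\ge0}d_n(p,k)F_n^*y_{k+n},$$
where
$$d_n(p,k)=e^{-n\sigma_p}\big(\chi_p(k+n)-\chi_p(k)\big)+\chi_p(k)\big(e^{-n\sigma_p}-e^{-(\varphi_{k+n}-\varphi_k)}\big).$$
We have $\sum_p|\chi_p(k+n)-\chi_p(k)|^2\le2n/N$. If $\chi_p(k)\ne0$, then $|\varphi_{k+n}-\varphi_k-n\sigma_p|\le\eta n(N+n)$. Therefore
$$\Big(\sum_p|d_n(p,k)|^2\Big)^{1/2}\le\sqrt{2n/N}+\eta n(N+n).$$
Minkowski's inequality in the variables $(p,k)$ gives
$$\Big(\sum_p\|\Gamma_{\sigma_p}^*\chi_py-\chi_p\Gamma^*y\|^2\Big)^{1/2}\le\kappa\|y\|,\qquad \kappa=\sum_{n\ge0}\|F_n\|\Big(\sqrt{2n/N}+\eta n(N+n)\Big).$$
Choose $N$ large and then $\eta$ small, so that $\kappa\le\mu_0/2$. By (4.3),
$$\mu_0\|y\|\le\Big(\sum_p\|\Gamma_{\sigma_p}^*\chi_py\|^2\Big)^{1/2}\le\|\Gamma^*y\|+\frac{\mu_0}2\|y\|.$$
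Thus $\Gamma^\dagger=\Gamma^*(\Gamma\Gamma^*)^{-1}$ is a bounded right inverse of $\Gamma$.

Define $(\mathcal Rf)_k=e^{\varphi_k}(\Gamma^\dagger f)_k$. Then $(\mathbb F\mathcal Rf)_j=e^{\varphi_j}f_j=f_j$, since $\varphi$ vanishes on the support of $f$. The bounds follow from $\varphi_k\le\min\{0,bk+C_\eta\}$. ∎

For square matrices, $\omega_*$ is determined by the frequency response and the zeros.

**Lemma 4.2.** *Let $U_1=U_2=\mathbb C^m$ and $g=\det G$. If $\inf_\xi|g(i\xi)|=0$, then $\omega_*=0$. Otherwise,*
$$\omega_*=\inf\{\operatorname{Re}s:\ \operatorname{Re}s>0,\ g(s)=0\}.$$

*Proof.* Since $\nu(G)^m\le|g|\le\nu(G)\|G\|^{m-1}$, we have $\mu(a)=0$ exactly when $\inf_\xi|g(a+i\xi)|=0$. This proves the first assertion and the inequality "$\le$" in the second.

Suppose that $\inf_\xi|g(i\xi)|>0$ and $\omega_*<\infty$. Choose $\xi_j$ with $g(\omega_*+i\xi_j)\to0$. A subsequence of $g(\cdot+i\xi_j)$ converges locally uniformly on $\operatorname{Re}s>-\gamma$ to a function $h$ with $h(0)\ne0$ and $h(\omega_*)=0$. By Hurwitz's theorem, $g$ has zeros with real parts arbitrarily close to $\omega_*$. ∎

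## 5 Actuator dynamics compensation

We use two families of test plants. The first is

$$\dot z=\lambda z+v\quad\text{in }U_1,\qquad\operatorname{Re}\lambda\ge0.\tag{5.1}$$

The second, denoted by $\mathcal P_{a,L}$ for $a\ge0$ and $L>0$, is the $U_1$-valued string

$$
\begin{cases}w_{tt}=w_{xx},\qquad 0<x<L/2,\\ w_x(0,t)=-\tanh(aL/2)\,w_t(0,t),\qquad w_x(L/2,t)=v(t),\end{cases}\tag{5.2}
$$

with state $(w_t,w_x)\in L^2\times L^2$. It is lossless for $a=0$ and anti-damped for $a>0$. Put
$$z(x)=\begin{cases}\tfrac12(w_t+w_x)(L/2-x),&0<x<L/2,\\ \tfrac12e^{-aL}(w_t-w_x)(x-L/2),&L/2<x<L.\end{cases}$$
Then $z_t+z_x=0$ and $z(0,t)=e^{aL}z(L,t)+v(t)$. Hence $z(x,L)=e^{aL}z(x,0)+v(L-x)$, so the string is exactly controllable, and in particular stabilizable.

The coordinates $z_n=\int_0^Le^{\lambda_nx}z(x)\,dx$ identify the state space with $\ell^2(\mathbb Z;U_1)$, and they satisfy

$$\dot z_n=\lambda_nz_n+v,\qquad\lambda_n=a+2\pi in/L.\tag{5.3}$$

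Thus the growth bound is $a$. The space $D(A_1^k)$ has the norm $\|z\|_k^2=\sum_n(1+|n|)^{2k}\|z_n\|^2$.

**Lemma 5.1.** *The following assertions hold.*

*(i) If the plant (5.1) is stabilizable through the actuator, then $\nu(G(\lambda))>0$.*

*(ii) If $\mathcal P_{a,L}$ is stabilizable through the actuator, then $\inf_n\nu(G(\lambda_n))>0$.*

*(iii) If all cascade states $(z^0,0)$ with $z^0\in D(A_1^\infty)$ are stabilizable for the plant $\mathcal P_{a,L}$, then there is an integer $j\ge1$ such that $\nu(G(\lambda_n))\ge j^{-1}(1+|n|)^{-j}$ for all $n$.*

*Proof.* We begin with a single mode. Suppose that
$$\dot\zeta=\lambda\zeta+\mathbb Fu,\qquad\zeta(0)=y,\qquad\|y\|=1,\qquad\|u\|_{L^2}+\|\zeta\|_{L^2}\le M,$$
where $\operatorname{Re}\lambda\ge0$. Put $\delta=\|G(\lambda)^*y\|$. For $\varepsilon>0$ and $s=\lambda+\varepsilon$, we have $y=\varepsilon\hat\zeta(s)-G(s)\hat u(s)$. Taking the inner product with $y$ gives
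$$1\le(\varepsilon+\delta+\Lambda\varepsilon)\,M/\sqrt{2\varepsilon}.$$
Letting $\varepsilon\to\delta$, we obtain

$$\|G(\lambda)^*y\|\ge2(2+\Lambda)^{-2}M^{-2}.\tag{5.4}$$

Let $Z$ be the plant state space in cases (i) and (ii), and the Fréchet space $D(A_1^\infty)$ in case (iii). The triples $(z^0,u,z)$ that are trajectories with $x_2^0=0$ form a closed subspace of $Z\times L^2\times L^2$. By hypothesis, its projection to $Z$ is onto. By the open mapping theorem, there are $k$ and $C$ such that each $z^0\in Z$ has a trajectory with
$$\|u\|_{L^2}+\|z\|_{L^2}\le C\|z^0\|_k.$$
In cases (i) and (ii) we have $k=0$.

In case (i), take $z^0=y$. In the other cases, let the $n$th coordinate of $z^0$ be $y$ and the others zero. Now apply (5.4) and take the infimum over unit vectors $y$. ∎

**Theorem 5.1.** *Under Assumption 3.1, let $\omega_*$ be given by (4.1).*

*(i) Every stabilizable plant with $\omega(A_1)<\omega_*$ is stabilizable through the actuator.*

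*(ii) If $\omega_*<\infty$, then for some $L$ the string $\mathcal P_{\omega_*,L}$ is not stabilizable through the actuator. If, in addition, $G(s)$ is onto at every point of the line $\operatorname{Re}s=\omega_*$, this is the case for almost every $L$.*

*In particular, the actuator is universal if and only if $\omega_*=\infty$.*

*Proof.* We first prove (i). If $\omega_*=0$, the plant is exponentially stable and $u=0$ suffices. Otherwise, choose
$$\max\{\omega(A_1),0\}<a<b<\omega_*.$$
Let $\mathcal R$ be given by Lemma 4.1. Let $\mathcal K\in\mathcal L(X_1,L^2(\mathbb R_+;U_1))$ map each plant state to its optimal input, as in Lemma 3.1. The constants below do not depend on $T$.

Fix $T>0$ and $x^0=(x_1^0,x_2^0)$. Under the free output $v^0=\Psi x_2^0$ of the actuator, the plant reaches $p=e^{A_1T}x_1^0+\Phi_Tv^0$ at time $T$. Define
$$f=\mathcal Kp-v^0(\cdot+T)\in L^2(\mathbb R_+;U_1),\qquad u=(\mathcal Rf)(\cdot-T)\in L^2(\mathbb R;U_2).$$
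By (3.1), $\|f\|\le Ce^{aT}\|x^0\|$. By (4.2),

$$\mathbb Fu=f(\cdot-T),\qquad\|u_-\|\le Ce^{(a-b)T}\|x^0\|.\tag{5.5}$$

Start the cascade at $(x_1^0,\,x_2^0+\mathcal Qu_-)$ and apply $u_+$. By (3.2), the actuator output is $v^0+f(\cdot-T)$. It equals $v^0$ on $[0,T]$ and $(\mathcal Kp)(\cdot-T)$ afterwards. Thus $x_1(T)=p$ and $x_1\in L^2$. Also $x_2\in L^2$, since $u_+\in L^2$.

We have shown that every state in the range of $I+E$ is stabilizable, where $E$ is the linear map $Ex^0=(0,\mathcal Qu_-)$. By (5.5), $\|E\|<1$ for large $T$. Then $I+E$ is onto, which proves (i).

We next prove (ii). Since $\mu(\omega_*)=0$, there are $\xi_j$ with $\nu(G(\omega_*+i\xi_j))\to0$. Suppose that they have a finite limit point $\xi$. Then $\nu(G(\omega_*+i\xi))=0$. Choose $L>0$ with $\xi L\in2\pi\mathbb Z$, and apply Lemma 5.1(ii).

Otherwise $|\xi_j|\to\infty$. This is necessarily the case if $G$ is onto at every point of the line. Passing to a subsequence, we may assume $|\xi_i-\xi_j|\ge1$ for $i\ne j$. By Weyl's metric theorem [14, Chapter 1, Section 4], the sequence $\xi_jL/2\pi$ is then uniformly distributed modulo one for almost every $L$. For such $L$, the distance from $\xi_j$ to $(2\pi/L)\mathbb Z$ tends to zero along a subsequence. Since $G$ is Lipschitz, $\inf_n\nu(G(\lambda_n))=0$. Lemma 5.1(ii) completes the proof. ∎

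**Remark 5.1.** The operator $\mathcal R$ does not depend on the plant. If (1.2) holds, we may take for $\mathcal R$ the multiplier $e^{\tau s}R(s)$, and $T=\tau$. Then $E=0$, and for a pure delay we recover the predictor control.

In [6, Remark 5.1], solving the Sylvester equation is named as one of the difficulties when both generators are unbounded. The following corollary shows that the design can fail even when this step succeeds. The existence of $S$ for skew-adjoint $A_1$ is in [3].

**Corollary 5.1.** *Consider plants for which $A_1$ generates a group with $\sup_{t\ge0}\|e^{-A_1t}\|<\infty$. For each of them, the equation $A_1S-SA_2=B_1C_2$ on $D(A_2)$ has a solution $S\in\mathcal L(X_2,X_1)$ such that $z=x_1+Sx_2$ satisfies $\dot z=A_1z+B_Su$ with an admissible $B_S$. The reduced pair $(A_1,B_S)$ is stabilizable for all stabilizable plants in this class if and only if $\omega_*=\infty$.*

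*Proof.* Put $S_T=e^{-A_1T}\Phi_T\Psi$. For $0\le r\le1$, the difference
$$S_{T+r}-S_T=e^{-A_1(T+r)}\Phi_r\Psi e^{A_2T}$$
is exponentially small in $T$. Hence $S=\lim_{T\to\infty}S_T$ exists in norm. Since $(I,S_T)=e^{-A_1T}(I,0)e^{\mathcal AT}$, we get
$$(I,S)e^{\mathcal At}=e^{A_1t}(I,S).$$
Differentiation on $D(\mathcal A)$ gives the Sylvester equation.

The same identity shows that $z$ is the state of an abstract linear control system with semigroup $e^{A_1t}$. The representation theorem of [24] provides $B_S$, which plays the role of $SB_2$ in [6].

For $u\in L^2$ we have $x_2\in L^2$, so $z\in L^2$ if and only if $x_1\in L^2$. Thus the reduced pair is stabilizable exactly when (1.1) is. The class contains all the strings (5.2), and Theorem 5.1 applies. ∎

## 6 Universal actuators

The condition $\omega_*=\infty$ places no explicit bound on how fast $\mu(a)$ may decay as $a\to\infty$. For square matrices it nevertheless forces a finite delay.

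By a *lossless transport line* we mean

$$H(x)w_t+w_x=0,\quad0<x<\ell,\qquad w(0,t)=u(t),\qquad v(t)=w(\ell,t),\tag{6.1}$$

where $\ell\ge0$ and $H$ is a measurable $m\times m$ matrix function with $H\ge0$ and $\operatorname{tr}H=1$. Its transfer function is $\Theta(s)=W(\ell,s)$, where $W_x=-sHW$ and $W(0,s)=I$. This function is contractive for $\operatorname{Re}s\ge0$, and $\det\Theta(s)=e^{-\ell s}$.

Potapov's theorem [17] gives the converse. Every entire matrix function that is contractive for $\operatorname{Re}s\ge0$, unitary for $\operatorname{Re}s=0$ and equal to $I$ at zero arises in this way.

**Theorem 6.1.** *In addition to Assumption 3.1, let $U_1=U_2=\mathbb C^m$. The following assertions are equivalent.*

*(a) The actuator is universal.*

*(b) All the ODEs (5.1) are stabilizable through the actuator, and so are the lossless strings $\mathcal P_{0,L}$ for $L$ in a set of positive measure.*

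*(c) There are $\tau\ge0$ and $R\in H^\infty$ such that $G(s)R(s)=e^{-\tau s}I$.*

*(d) $G=\Theta G_0$, where $\Theta$ is the transfer function of a line (6.1) and $G_0,G_0^{-1}\in H^\infty$.*

*For $m=1$, assertion (d) reads $G(s)=e^{-\ell s}G_0(s)$.*

*Proof.* Clearly (a) implies (b). Assume (b). By Lemma 5.1(i), $G(s)$ is invertible for $\operatorname{Re}s\ge0$. If $\mu(0)=0$, Theorem 5.1(ii) would exclude almost every $L$. Hence $\mu(0)>0$, and Lemma 9.1 in the Appendix, with $k=0$, gives (c).

If (c) holds, then $\mu(a)\ge e^{-\tau a}/\|R\|_\infty$. So $\omega_*=\infty$, and (a) follows from Theorem 5.1.

If (d) holds, then (c) holds with $\tau=\ell$ and $R=G_0^{-1}\operatorname{adj}\Theta$.

Finally, assume (c). Take the inner–outer factorization $G=\Theta G_0$, in which $\Theta$ is a square inner function and $\det G_0$ is outer [23, Chapter V]. The entries of $G_0^{-1}=\operatorname{adj}G_0/\det G_0$ belong to the Smirnov class. On the imaginary axis, $\|G_0^{-1}\|=\|G^{-1}\|\le\|R\|_\infty$ almost everywhere. Hence $G_0^{-1}\in H^\infty$.

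The inner function $\det\Theta$ divides $e^{-m\tau s}$, so it is a unimodular multiple of some $e^{-\ell s}$. Therefore $\Theta^{-1}$ is analytic on the right half-plane and bounded near the imaginary axis. Since the boundary values of $\Theta$ are unitary, the reflection $\Theta(s)=(\Theta(-\bar s)^*)^{-1}$ extends $\Theta$ to an entire function. After moving a constant unitary factor into $G_0$, we have $\Theta(0)=I$. Potapov's theorem gives (d). ∎

**Remark 6.1.** A regular actuator without feedthrough, as in [6], satisfies $G(\sigma)\to0$ as $\sigma\to+\infty$. If it is scalar and universal, then $\ell>0$ in (d). So a scalar actuator of this kind without dead time is never universal, however fast it is. A pure delay of any length is universal.

One might suspect that this rigidity is caused by rough initial states. The next theorem shows that smoothness permits only finitely many additional integrations.

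**Theorem 6.2.** *In addition to Assumption 3.1, let $U_1=U_2=\mathbb C^m$. The following assertions are equivalent.*

*(a) For every stabilizable plant, all cascade states $(x_1^0,0)$ with $x_1^0\in D(A_1^\infty)$ are stabilizable.*

*(b) The same holds for the ODEs (5.1) and for all the lossless strings $\mathcal P_{0,L}$.*

*(c) There are $\tau\ge0$, an integer $k\ge0$ and $R\in H^\infty$ such that*

$$G(s)R(s)=\frac{e^{-\tau s}}{(1+s)^k}\,I.\tag{6.2}$$

*If (6.2) holds, then (a) holds with $D(A_1^k)$ in place of $D(A_1^\infty)$.*

*Proof.* Clearly (a) implies (b). Assume (b). The proof of Lemma 5.1(i) uses only states with $x_2^0=0$, so $G(s)$ is invertible for $\operatorname{Re}s\ge0$.

We pass from arithmetic progressions to the whole axis by a category argument of Croft–Kingman type [10]. By Lemma 5.1(iii), the closed sets
$$E_j=\{h>0:\ \nu(G(inh))\ge j^{-1}(1+|n|)^{-j}\ \text{for all }n\in\mathbb Z\}$$
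cover $(0,\infty)$. By Baire's theorem, some $E_k$ contains an interval $[h_1,h_2]$ with $h_1<h_2$. Every $\xi$ of sufficiently large modulus has the form $nh$ with $h\in[h_1,h_2]$ and $|n|\le|\xi|/h_1$. Together with continuity on bounded intervals, this gives
$$\nu(G(i\xi))\ge c(1+|\xi|)^{-k},\qquad\xi\in\mathbb R.$$
Lemma 9.1 yields (c).

Assume (c), and let $x_1^0\in D(A_1^k)$. By Lemma 9.2 in the Appendix, the plant state $e^{A_1\tau}x_1^0$ is stabilized by an input $f$ with $(1+s)^k\hat f\in H^2$. Define $u\in L^2$ by $\hat u=R(s)(1+s)^k\hat f$. By (6.2), the actuator output vanishes on $[0,\tau]$ and equals $f(\cdot-\tau)$ afterwards. Hence $x_1$ and $x_2$ belong to $L^2$. ∎

The restriction on the dimensions cannot be dropped from Theorem 6.1. The following actuators are universal but do not satisfy (1.2).

**Example 6.1 (two inputs and one output).** Let $c_n=2^n+e^{-4^n}$ and
$$G(s)=e^{-s}\Big(\prod_{n\ge1}\frac{2^n-s}{2^n+s},\ \ \prod_{n\ge1}\frac{c_n-s}{c_n+s}\Big).$$
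On $\operatorname{Re}s>-1$, a factor with zero $c$ has modulus at most $(c+1)/(c-1)$. So $G$ is bounded there, and it has an exponentially stable well-posed realization [20].

On a strip $0\le\operatorname{Re}s\le b$, the factors with $c>b$ have modulus at least $(c-b)/(c+b)$, so their product is bounded below. The finitely many remaining factors tend to one in modulus as $|\operatorname{Im}s|\to\infty$. The two products have no common zero. Thus $\omega_*=\infty$. However, $\|G(2^n)\|\le e^{-4^n}$, which contradicts (1.2).

**Example 6.2 (infinitely many channels).** Let $U_1=U_2=L^2(0,1)$ and $(Vy)(x)=\int_0^xy(r)\,dr$. Consider
$$v(t)=u(t-2)-Vu(t-1),$$
realized by a delay line. Then $G(s)=e^{-s}(e^{-s}-V)$. Since the spectrum of $V$ is $\{0\}$, the inverse of $G$ is bounded on every vertical strip. Hence $\omega_*=\infty$.

If (1.2) held, then $\|(z-V)^{-1}\|\le C|z|^{-N}$ for some $N$ and all $0<|z|<1$. The Laurent expansion would give $V^N=0$, which is false.

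## 7 Wave, transport and heat actuators

In this section $U_1=U_2=\mathbb C$. We first consider a nonhomogeneous string as the actuator:

$$
\begin{cases}\rho(x)w_{tt}=w_{xx},\qquad0<x<1,\\ w(0,t)=0,\qquad w_x(1,t)+cw_t(1,t)=u(t),\qquad v(t)=w_x(0,t),\end{cases}\tag{7.1}
$$

where $c>0$ and $\rho\in C^1[0,1]$ is positive. This system satisfies Assumption 3.1 in the energy space [9, Chapters 9 and 13].

**Theorem 7.1.** *Every stabilizable single-input plant is stabilizable through the actuator (7.1).*

*Proof.* Let $\phi''=s^2\rho\phi$, with $\phi(0)=0$ and $\phi'(0)=1$. Then $1/G(s)=\phi'(1)+cs\phi(1)$. For $\operatorname{Re}s\ge0$, the function $\mathcal E=|\phi'|^2+\rho|s\phi|^2$ satisfies
$$\mathcal E'=4\rho\operatorname{Re}s\,\operatorname{Re}\big(s\phi\overline{\phi'}\big)+\rho'|s\phi|^2\le\Big(2\sqrt\rho\operatorname{Re}s+\frac{|\rho'|}{\rho}\Big)\mathcal E.$$
Gronwall's inequality gives $|1/G(s)|\le Ce^{\tau\operatorname{Re}s}$ with $\tau=\int_0^1\sqrt\rho\,dx$. So (1.2) holds with $R=e^{-\tau s}/G$, and Theorem 6.1 applies. ∎

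Next, let the control reach the plant along two transport paths:
$$v(t)=\theta u(t-\tau_1)+u(t-\tau_2),\qquad0<\tau_1<\tau_2.$$
Here $\mu(a)=e^{-\tau_1a}\big||\theta|-e^{-(\tau_2-\tau_1)a}\big|$. The actuator is universal when $\theta=0$ or $|\theta|>1$. For $0<|\theta|\le1$,
$$\omega_*=\frac{\ln(1/|\theta|)}{\tau_2-\tau_1}.$$
Thus a weak echo of the main signal is harmless, while an arbitrarily weak precursor destroys universality. Theorem 5.1 gives the exact growth rate up to which compensation is still guaranteed.

A stable rational actuator of relative degree $k\ge1$ has $\omega_*=0$. If it has no zeros in $\operatorname{Re}s\ge0$, it satisfies (6.2). For every stabilizable single-input plant, the states in $D(A_1^k)\times\{0\}$ are then stabilizable.

Finally, consider the heat actuator
$$w_t=w_{xx},\qquad w_x(0,t)=0,\qquad w_x(1,t)+w(1,t)=u(t),\qquad v(t)=w(0,t).$$
Its transfer function $G(s)=(\cosh\sqrt s+\sqrt s\sinh\sqrt s)^{-1}$ has no zeros, so it can be compensated for every stabilizable ODE [16]. But $G$ decays faster than any power along vertical lines. By Lemma 5.1(iii), every string (5.2) has a smooth state that cannot be stabilized through it. This agrees with the obstruction found in [3].

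## 8 Conclusions

For an exponentially stable well-posed actuator, the number $\omega_*$ is the exact growth rate below which every stabilizable plant can be stabilized through it. With equally and finitely many inputs and outputs, the actuators that work for all plants are the lossless transport lines, up to a stable and stably invertible factor. In that case, first-order ODEs and lossless strings suffice to test the property. Asking only for stabilization of smooth plant states adds lags of finite order, but it does not admit the heat actuator.

The threshold is a worst-case quantity, and particular plants with larger growth bounds may still be stabilizable through the actuator. For nonsquare or operator-valued transfer functions, the criterion $\omega_*=\infty$ remains valid, but we have no normal form to replace Theorem 6.1(d).

## 9 Appendix

**Lemma 9.1.** *Let $G\in H^\infty$ be an $m\times m$ matrix function that is continuous and invertible on $\operatorname{Re}s\ge0$. Suppose that $\nu(G(i\xi))\ge c(1+|\xi|)^{-k}$ for some $c>0$, some integer $k\ge0$ and all real $\xi$. Then (6.2) holds for some $\tau\ge0$ and $R\in H^\infty$.*

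*Proof.* Consider the canonical factorization of $g=\det G$ [7, Chapter II]. There is no Blaschke factor. A nonzero singular measure on the imaginary axis would force $g$ to have nontangential limit zero at some point of the axis, which is impossible. Hence $g=e^{-\tau s}g_0$ with $\tau\ge0$ and $g_0$ outer.

The entries of
$$R(s)=\frac{e^{-\tau s}}{(1+s)^k}G(s)^{-1}=\frac{\operatorname{adj}G(s)}{(1+s)^kg_0(s)}$$
belong to the Smirnov class. Their boundary values are bounded, because $\|G^{-1}\|=1/\nu(G)$. By Smirnov's maximum principle, $R\in H^\infty$. ∎

**Lemma 9.2.** *Let $(A,B)$ be a stabilizable plant and $x^0\in D(A^k)$. There is an input $f$ with $(1+s)^k\hat f\in H^2$ whose trajectory from $x^0$ belongs to $L^2$.*

*Proof.* We may assume $k\ge1$. Choose $\beta>\max\{\omega(A),0\}$. The actuator with transfer function $\big((\beta-s)/(\beta+s)\big)^kI$ has $\omega_*=\beta$. By Theorem 5.1, there is $u\in L^2$ such that the plant input with Laplace transform $\big((\beta-s)/(\beta+s)\big)^k\hat u$ produces, from the state $(\beta-A)^kx^0$, a trajectory $y\in L^2$.

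Put $\hat f=(\beta+s)^{-k}\hat u$, and let $x$ be the trajectory from $x^0$ with input $f$. For $\operatorname{Re}s>\max\{\omega(A),0\}$,
$$
\begin{aligned}(\beta-s)^k\hat x(s)-\hat y(s)&=(s-A)^{-1}\big[(\beta-s)^k-(\beta-A)^k\big]x^0\\&=-\sum_{j=0}^{k-1}(\beta-s)^j(\beta-A)^{k-1-j}x^0.\end{aligned}
$$
Thus $\hat x=(\hat y-p)/(\beta-s)^k$, where $p$ is a vector polynomial of degree less than $k$. The right side is analytic on the right half-plane, except possibly at $\beta$. That singularity is removable, since $\hat x$ is analytic there. Away from $\beta$, the right side is bounded in norm by $C(\|\hat y(s)\|+|1+s|^{-1})$. It therefore belongs to $H^2$, and the Paley–Wiener theorem gives $x\in L^2$. ∎
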